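\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bg}{\bm{g}}
\newcommand{\hA}{\hat{\bm{A}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{D_{\phi}}

\begin{document}

\title{An Envelope-Free Convergence Proof of Stochastic Mirror Descent for Low-Rank Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the convergence theorem of Pu, Ibrahim, Fu and Hong for fiber-sampled stochastic mirror descent, an algorithm for canonical polyadic decomposition under non-Euclidean losses. The original proof, like the shortest general one, shows that the Bregman Moreau envelope nearly decreases in every iteration, and then sums over the run. We give a proof with no envelope, no descent lemma and no telescoping sum. It selects two iterations by minimizing two finite lists of numbers, and applies the textbook mirror descent inequality once. Both parts of the theorem follow: convergence under diminishing step sizes, and the $O(1/\sqrt{T})$ rate. The proof is self-contained and allows unbounded constraint sets. It also identifies an iteration that attains the rate from the expected losses.
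\end{abstract}

\section{Introduction}

\textit{Canonical polyadic decomposition} (CPD) approximates a data tensor by a sum of a few rank-one tensors. For counts and binary data, the fit is usually measured by a likelihood-based loss. Pu, Ibrahim, Fu and Hong~\cite{pu} proposed to minimize such losses by \textit{stochastic mirror descent} (SMD). In each iteration their algorithm, \texttt{SmartCPD}, updates one random factor from a few random fibers of the tensor.

Their main result~\cite[Theorem~1]{pu} concerns the expected Bregman divergence between an iterate and its proximal point, which measures stationarity. Under diminishing step sizes, this quantity has limit inferior zero. Under the step size $1/\sqrt{T}$, its minimum over $T$ iterations is $O(1/\sqrt{T})$. The difficulty is that constraints bias a noisy step, so that the expected loss can increase to first order in the step size. The purpose of the present paper is a simpler way around this difficulty.

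\subsection{Prior Works}

\begin{table*}[t]
\centering
\caption{Convergence proofs for nonconvex SMD with a fixed batch size.}
\label{tab:proofs}
\small
\begin{tabular}{cccc}
\toprule
\textbf{Proof} & \textbf{Descent is proved for} & \textbf{Proximal points used} & \textbf{Steps estimated}\\
\midrule
Zhang and He~\cite{zhanghe}; Davis \emph{et al.}~\cite{ddm} & Bregman Moreau envelope & one per iteration & all, then summed\\
Pu \emph{et al.}~\cite{pu} & Bregman Moreau envelope & one per iteration & all, then summed\\
Fatkhullin and He~\cite{fh}; Jiang \emph{et al.}~\cite{jbz} & envelope, with objective terms & one per iteration & all, then summed\\
\textbf{This work} & none needed & one in total & one\\
\bottomrule
\end{tabular}
\end{table*}

Early rates for constrained nonconvex problems were obtained by tracking the loss directly, at the price of requiring a small gradient error~\cite{glz,danglan}. Davis and Drusvyatskiy~\cite{dd} removed this requirement in the Euclidean case by using the \textit{Moreau envelope} as a potential function. Zhang and He~\cite{zhanghe}, and independently Davis, Drusvyatskiy and MacPhee~\cite{ddm}, carried the method over to mirror descent. The analysis in~\cite{pu} adapts it to random blocks, and the more recent analyses~\cite{fh,jbz} also rest on the envelope; see Table~\ref{tab:proofs}. Other works change the algorithm, by a proximal outer loop~\cite{dg} or by variance reduction~\cite{liu}, or they change the stationarity measure~\cite{zl}.

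The closest work, and the simplest earlier route to the theorem that we know, is the proof of~\cite[Theorem~3.1]{zhanghe} applied to the block gradient padded with zeros. It starts from the classical one-step inequality of mirror descent~\cite{bt,njls}. It then introduces the envelope, compares the proximal subproblems of consecutive iterates, deduces an approximate descent inequality, and telescopes. We keep only its starting point.

Two ideas in our argument have precedents. Locating an almost stationary point by minimizing a penalized function is the idea of Ekeland's variational principle~\cite{ekeland}; here it is applied to the iteration counter. Comparing later iterates with a point fixed earlier in the run appears in the convex last-iterate analysis of Shamir and Zhang~\cite{sz}, and is built into the algorithm of~\cite{dg}. We are not aware of an earlier proof of a stationarity rate for SMD that combines them.

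\subsection{Contributions}

\noindent
$\bullet$ \textbf{A proof from a single step:}
Both parts of~\cite[Theorem~1]{pu} are derived from one application of the classical inequality. The new argument is the few lines of Appendix~\ref{app:thm}. It involves the proximal point of one iteration only, and uses only that this point does at least as well as the iterate itself in the proximal subproblem. No result from the cited papers is assumed.

\noindent
$\bullet$ \textbf{The theorem at full strength:}
The algorithm, the stationarity measure, the range of the proximal parameter and the rate are those of~\cite{pu}. Compactness is required of the iterates only, not of the constraint sets. In addition, diminishing step sizes need not be square summable, and an iteration that attains the bound is specified.

\subsection{Notation}

Symbols follow~\cite{pu}, and numbered statements of that paper refer to its arXiv version of April 2021. A tuple of matrices is treated as one vector, with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbol $\E$ denotes expectation over all samples.

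\section{The Non-Euclidean CPD Problem}

Let $\underline{\bm{X}}\in\mathbb{R}^{I_1\times\cdots\times I_N}$ have entries indexed by $\bm{i}=(i_1,\ldots,i_N)\in\mathcal{I}$. The unknown is $\bA=(\bA_1,\ldots,\bA_N)$, with $\bA_n\in\cA_n\subseteq\mathbb{R}^{I_n\times R}$. Writing $\cA=\cA_1\times\cdots\times\cA_N$, the problem is
\begin{equation}\label{eq:prob}
\min_{\bA\in\cA}\ F(\bA)=\frac{1}{|\mathcal{I}|}\sum_{\bm{i}\in\mathcal{I}}f_{\bm{i}}(\bA),
\end{equation}
where $f_{\bm{i}}(\bA)=\ell\big(\underline{\bm{X}}_{\bm{i}},\sum_{r=1}^R\prod_{n=1}^N\bA_n(i_n,r)\big)$ for a loss $\ell$. The following is all that we need to know about the model.

\smallskip
\noindent\textbf{(A1)} Each $\cA_n$ is closed and convex, each $f_{\bm{i}}$ is $C^2$ on a neighborhood of $\cA$, and $F$ is bounded below on $\cA$.
\smallskip

\noindent After adding a constant to $\ell$, we assume that $F\geq0$ on $\cA$.

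\begin{rmk}
Every loss $\ell(x,m)$ in~\cite[Table~II]{pu} is smooth near its stated domain and bounded below on it, as (A1) requires. The squared loss is nonnegative. So are the binary losses $\log(1+e^m)-xm$ and, for $m\geq0$ and $0<\epsilon\leq1$, $\log(m+1)-x\log(m+\epsilon)$. The Itakura--Saito, Kullback--Leibler and $\beta$-divergence losses on $m\geq0$ have derivative $(m+\epsilon)^{\beta-2}(m+\epsilon-x)$, so they increase for $m\geq x$. For $x\geq0$, the loss $e^m-xm$ is positive when $m\leq0$ and increasing when $m$ is large.
\end{rmk}

\section{Proposed Approach}

\subsection{Preliminaries}

Let $\phi$ be a closed convex function of one variable, and write $\phi(\bA)$ for the sum of its values over the entries of $\bA$. Its \textit{Bregman divergence} is
\[
\D(\bB,\bA)=\phi(\bB)-\phi(\bA)-\langle\nabla\phi(\bA),\bB-\bA\rangle,
\]
which equals $+\infty$ when $\bB\notin\operatorname{dom}\phi$.

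\texttt{SmartCPD} starts from a given $\bA^0\in\cA$ and uses deterministic step sizes $\eta_t>0$. In iteration $t$, independently of the past, it draws a mode $n$ uniformly, and then a uniformly random set of mode-$n$ fibers of prescribed size. (A mode-$n$ fiber is obtained by fixing all indices except $i_n$.) With $\mathcal{S}_t\subseteq\mathcal{I}$ the union of these fibers, it computes
\begin{align}
\hat{\bm{G}}^t_n&=\frac{1}{|\mathcal{S}_t|}\sum_{\bm{i}\in\mathcal{S}_t}\nabla_{\bA_n}f_{\bm{i}}(\bA^t),\notag\\
\bA_n^{t+1}&=\arg\min_{\bm{Z}\in\cA_n}\ \eta_t\langle\hat{\bm{G}}^t_n,\bm{Z}\rangle+\D(\bm{Z},\bA_n^t),\label{eq:update}
\end{align}
and leaves the other factors unchanged. The two hypotheses of~\cite[Theorem~1]{pu} are as follows.

\smallskip
\noindent\textbf{(A2)} The function $\phi$ is $\sigma$-strongly convex on $\cA$, so that $\D(\bB,\bA)\geq\frac{\sigma}{2}\|\bB-\bA\|^2$ there.

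\noindent\textbf{(A3)} All iterates lie in a fixed compact set $\cK\subseteq\cA$.
\smallskip

\noindent Here $\cK$ depends neither on the samples nor on the horizon $T$. As~\eqref{eq:update} presupposes, $\phi$ is differentiable at the iterates (one-sidedly at an endpoint of its domain). No bound on $\nabla\phi$ is assumed. Each iterate takes finitely many values, so every expectation below is a finite sum. We fix constants
\[
\Delta>\max_{\bA\in\cK}F(\bA),\qquad
G=\max_{\bm{i}\in\mathcal{I},\,\bA\in\cK}\|\nabla f_{\bm{i}}(\bA)\|.
\]

\subsection{Selecting Two Iterations}

The idea is to look at the iteration $s$ with the lowest expected loss, and to freeze its proximal point $\bB$. Next, look at the iteration $t\geq s$ that is closest to $\bB$ in expectation. Iterate $t$ is no better than iterate $s$, and it is no farther from $\bB$. If iterate $s$ were far from stationary, these two facts would force the next step to move still closer to $\bB$, contrary to the choice of $t$.

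For this to work, $t$ must not be the end of the run. We ensure this by adding the same penalty for elapsed time to both selection criteria. The penalty cancels when the two are compared.

\section{Convergence Analysis}

We begin with the constant $L$ that enters the definition of the stationarity measure.

\begin{lem}\label{lem:L}
Under (A1)--(A3), there is an $L>0$, independent of the step sizes, such that every iterate $\bA$ and every $\bB\in\cA$ satisfy
\begin{equation}\label{eq:L}
\langle\nabla F(\bA),\bB-\bA\rangle\leq F(\bB)-F(\bA)+L\D(\bB,\bA).
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:L}.
\end{proof}

From now on, $L$ is \emph{any} positive constant satisfying~\eqref{eq:L}. In particular, it can be any constant for which the two-sided relative smoothness inequality of~\cite[Lemma~2]{pu} holds. That inequality is proved there for compact $\cA$, and it can fail otherwise, e.g., for $F(a,b)=(1-ab)^2$ and quadratic $\phi$. The one-sided bound~\eqref{eq:L} has no such restriction.

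As in~\cite{pu}, take any $0<\lambda<\frac{1}{2L}$, and define the \textit{Bregman proximal point} of an iterate $\bA$ by
\[
\hA\in\arg\min_{\bB\in\cA}\ F(\bB)+\frac{1}{2\lambda}\D(\bB,\bA).
\]
A minimizer exists because this function is lower semicontinuous and coercive. Ties, if any, are broken by a fixed rule. Put $\mu=\frac{1}{2\lambda}-L>0$. Comparison with $\bB=\bA$ gives
\begin{equation}\label{eq:prox}
F(\hA)-F(\bA)+L\D(\hA,\bA)\leq-\mu\D(\hA,\bA).
\end{equation}

The measure $\D(\hA,\bA)$ vanishes exactly when $\bA$ is stationary, i.e., when $\langle\nabla F(\bA),\bB-\bA\rangle\geq0$ for all $\bB\in\cA\cap\operatorname{dom}\phi$. Indeed, if $\hA=\bA$, this is the optimality condition of $\hA$. The converse follows from~\eqref{eq:L} with $\bB=\hA$, together with~\eqref{eq:prox}.

The algorithm enters only through the next inequality. It is the classical estimate of~\cite{bt} and~\cite[Lemma~2.1]{njls}, combined with~\eqref{eq:L} as in~\cite{zhanghe} and with the unbiasedness of block sampling observed in~\cite{fu,pu}.

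\begin{lem}\label{lem:step}
Assume (A1)--(A3). If $\bB\in\cA\cap\operatorname{dom}\phi$ depends only on the samples drawn before iteration $t$, then
\begin{equation}\label{eq:step}
\begin{aligned}
&\E\big[\D(\bB,\bA^{t+1})-\D(\bB,\bA^t)\big]\\
&\leq\frac{\eta_t}{N}\,\E\big[F(\bB)-F(\bA^t)+L\D(\bB,\bA^t)\big]+\frac{G^2\eta_t^2}{2\sigma}.
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The main result now follows, with no descent lemma in between.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), and let $\delta_k=\E[\D(\hA^k,\bA^k)]$. For integers $0\leq t_0\leq T$, put $S=\sum_{k=t_0}^T\eta_k$. Then
\begin{equation}\label{eq:main}
\min_{t_0\leq k\leq T}\delta_k\leq\frac{N}{\mu}\left(\frac{\Delta}{LS}+\frac{G^2}{2\sigma}\max_{t_0\leq k\leq T}\eta_k\right).
\end{equation}
In particular:

\noindent
$1)$ If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, or more generally if $\sum_t\eta_t=\infty$ and $\eta_t\to0$, then
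\[
\liminf_{t\to\infty}\E\big[\D(\hA^t,\bA^t)\big]=0.
\]

\noindent
$2)$ If $\eta_t=1/\sqrt{T}$, then
\[
\min_{1\leq t\leq T}\E\big[\D(\hA^t,\bA^t)\big]\leq\frac{C}{\sqrt{T}},
\]
where $C=\frac{2\lambda N}{1-2\lambda L}\big(\frac{\Delta}{L}+\frac{G^2}{2\sigma}\big)$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

Parts 1) and 2) contain the two assertions of~\cite[Theorem~1]{pu}. (The condition $\sum_t\eta_t<\infty$ printed there is a misprint for $\sum_t\eta_t^2<\infty$, as its proof shows.)

\begin{rmk}
The two methods give different information beyond the theorem. The envelope method bounds a weighted average of the $\delta_k$, which we do not claim here. The present method says where the bound is attained. In part 2), it holds at every $t\in\{1,\ldots,T\}$ that minimizes $\E[F(\bA^t)]+\Delta t/T$, for all admissible $\lambda$ at once.
\end{rmk}

\section{Conclusion}

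This paper gave a short proof of the convergence theorem for \texttt{SmartCPD}. Once two iterations have been selected by minimization, a single use of the standard mirror descent inequality yields both the asymptotic statement and the rate. The Bregman Moreau envelope is not needed, even though stationarity is measured through the proximal point.

\appendices

\section{Proof of Lemma~\ref{lem:L}}\label{app:L}

Let $H$ bound the operator norm of $\nabla^2F$ on the compact set of points of $\cA$ within distance $1$ of $\cK$. Put $r=\|\bB-\bA\|$ and
\[
e=F(\bA)+\langle\nabla F(\bA),\bB-\bA\rangle-F(\bB).
\]
If $r\leq1$, Taylor's theorem gives $e\leq Hr^2/2$. If $r>1$, then $F(\bB)\geq0$ gives $e\leq\Delta+Gr\leq(\Delta+G)r^2$. By (A2), inequality~\eqref{eq:L} holds with $L=\max\{H,2(\Delta+G)\}/\sigma$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Condition on the samples drawn before iteration $t$. This fixes $\bB$ and $\bA=\bA^t$. Write $\bA^+=\bA^{t+1}$ and $\eta=\eta_t$. Let $\bg$ equal $\hat{\bm{G}}_n^t$ in the sampled block and zero elsewhere, so that $\|\bg\|\leq G$. Given $n$, the set $\mathcal{S}_t$ has a fixed size and contains each index with the same probability. Since $n$ is uniform, $\bg$ has mean $\nabla F(\bA)/N$.

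Both $\cA$ and $\D$ split over the blocks. Hence, by~\eqref{eq:update}, $\bA^+$ minimizes $\eta\langle\bg,\cdot\rangle+\D(\cdot,\bA)$ over all of $\cA$. Expanding the divergences, and then using the first-order optimality of $\bA^+$ and (A2), we obtain
\begin{align*}
&\D(\bB,\bA^+)-\D(\bB,\bA)\\
&\quad=\langle\nabla\phi(\bA)-\nabla\phi(\bA^+),\bB-\bA^+\rangle-\D(\bA^+,\bA)\\
&\quad\leq\eta\langle\bg,\bB-\bA^+\rangle-\frac{\sigma}{2}\|\bA^+-\bA\|^2\\
&\quad\leq\eta\langle\bg,\bB-\bA\rangle+\frac{G^2\eta^2}{2\sigma}.
\end{align*}
The last line uses $\eta Gr-\sigma r^2/2\leq G^2\eta^2/(2\sigma)$ with $r=\|\bA^+-\bA\|$. Average over $\bg$, apply~\eqref{eq:L}, and take the total expectation. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Let $b_k=\frac{\Delta}{S}\sum_{j=t_0}^{k-1}\eta_j$, so that $b_{t_0}=0$ and $b_{T+1}=\Delta$. Choose $s\in\{t_0,\ldots,T\}$ to minimize
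\[
u_k=\E[F(\bA^k)]+b_k .
\]
Put $\bB=\hA^s$, and choose $t\in\{s,\ldots,T+1\}$ to minimize
\[
v_k=L\,\E[\D(\bB,\bA^k)]+b_k .
\]
Both indices are deterministic, because $u_k$ and $v_k$ are numbers. The expectation of~\eqref{eq:prox} at $\bA^s$ reads
\begin{equation}\label{eq:uv}
\E[F(\bB)]+v_s-u_s\leq-\mu\delta_s .
\end{equation}
Since $F\geq0$, we have $v_s\leq u_s\leq u_{t_0}<\Delta\leq v_{T+1}$, and so $t\leq T$. The two choices therefore give
\[
v_t\leq v_{t+1},\qquad v_t\leq v_s,\qquad u_t\geq u_s .
\]
As $t\geq s$, Lemma~\ref{lem:step} applies to $\bB$ in iteration $t$. With these three inequalities and~\eqref{eq:uv}, it yields
\begin{align*}
0&\leq\frac{N}{L\eta_t}\,(v_{t+1}-v_t)\\
&\leq\E[F(\bB)]+v_t-u_t+\frac{NG^2\eta_t}{2\sigma}+\frac{N\Delta}{LS}\\
&\leq-\mu\delta_s+\frac{NG^2\eta_t}{2\sigma}+\frac{N\Delta}{LS}.
\end{align*}
This proves~\eqref{eq:main}.

For part 1), let $T\to\infty$ to get $\inf_{k\geq t_0}\delta_k\leq\frac{NG^2}{2\sigma\mu}\sup_{k\geq t_0}\eta_k$, and then let $t_0\to\infty$. For part 2), take $t_0=1$, so that $S=\sqrt{T}$. \hfill$\square$

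\end{document}
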